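\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mmse}{\operatorname{mmse}}

\begin{document}
\title{Optimal Scalar Quantization for Non-Regular Location Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimax mean squared error for the estimation of a location parameter from $n$ measurements quantized on $N$ levels with feedback, without assuming that the Fisher information is finite. For noise densities with jumps, cusps or steep edges of order $\alpha\in[1,2)$, we show that the relative loss with respect to continuous measurements is $N^{-\alpha+o(1)}$, instead of the classical $N^{-2}$. The slower decay is caused by the measurements spent in placing the thresholds, and no quantizer can avoid it. We then determine the exact worst case over all log-concave densities. The least efficiency is asymptotically $\tanh(t)/t$, with $t=\ln n/(2N-2)$, uniformly in $N$. Thus one comparator always retains a fraction $(2-o(1))/\ln n$ of the sample, and quantization is asymptotically lossless over the whole class if and only if the number of bits exceeds $\log_2\ln n$ by a diverging amount. Both laws are attained by adaptive algorithms that use ordinary interval quantizers.
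\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{sensor} that reports to a fusion center can rarely afford more than a few bits per measurement. When the goal is to estimate a parameter, the designer needs to know how much accuracy each bit buys and how many bits are enough.

For regular models, the answer is given by the Fisher information (FI). High-rate expansions are developed in \cite{Poor,Marano}, the link with quantization of the score is used in \cite{Venk}, and feedback control of the quantizer offset is studied in \cite{Papa}. Cabral Farias and Brossier \cite{FB} obtain the optimal interval density for a deterministic parameter. They find that the loss decreases as $N^{-2}$, that 4 or 5 bits are enough in their examples, and that an adaptive algorithm learns the thresholds at no asymptotic cost. Exact one-bit constants for a fixed density in certain symmetric log-concave classes are proved in \cite{KD,KV}. Order-optimal one-bit rates over moment classes are given in \cite{LS}.

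The FI no longer measures the loss when it is infinite. This happens for uniform and exponential noise, for Gamma and Weibull noise of small shape, and for the most peaked generalized Gaussian distributions (GGD), which are left out of the location analysis in \cite{FB}. For continuous measurements, these models have a classical asymptotic theory \cite{IH}. Finite-sample rates are obtained in \cite{CV,WG}, and \cite{WG} expresses them through quantiles for symmetric log-concave noise. For quantized measurements, \cite{KD} observes that one bit can beat the $\sqrt n$ rate in uniform noise. The closest general results concern a binary unknown \cite{BNOP,PJL,KPJ}. In testing between two distributions, $N$ levels increase the sample size $n$ by a factor of order at most $\max\{1,\ln n/N\}$, and this order is attained by specially constructed pairs.

This work compares the minimax risks with and without quantization directly. Differently from \cite{FB}, the high-resolution exponent is found to depend on the noise and to be dictated by the adaptation of the thresholds. Differently from \cite{PJL}, the worst case is obtained with its exact constant, for a continuous parameter, and relative to the optimal estimator. We first state the results and derive the bounds on information. We then apply them to specific distributions and, at the end, construct the adaptive algorithms.

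\section{Asymptotic characterization of the loss}\label{sec:main}
The measurements are $Y_k=x+W_k$, $k=1,\dots,n$. The $W_k$ are independent, with known density $f$ and distribution function $F$, and $|x|\le\Lambda$ for a fixed $\Lambda>0$. The estimator receives
\[
i_k=Q_k(Y_k)\in\{1,\dots,N\}.
\]
The quantizer $Q_k$ is any measurable map. It may depend on $i_1,\dots,i_{k-1}$ and on a random seed, which is independent of the noise and known to the estimator. The best achievable performance is
\[
R_{n,N}=\inf_{Q_1,\dots,Q_n,\hat X}\ \sup_{|x|\le\Lambda}\E_x(\hat X-x)^2 .
\]

The reference is the Pitman estimator $t_n$, the mean of the density proportional to $x\mapsto\prod_kf(Y_k-x)$. It is unbiased and minimax on $\mathbb R$, and its risk $V_n$ is the least among translation equivariant estimators. Averaging $t_m$ over all subsets of size $m$ and using Hoeffding's variance bound for $U$-statistics gives \cite{KYBM}
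\begin{equation}\label{mono}
nV_n\le mV_m\qquad(m\le n).
\end{equation}
We define the loss and the efficiency by
\[
L_{n,N}=\frac{R_{n,N}}{V_n}-1,\qquad E_{n,N}=\frac1n\max\{m: V_m\ge R_{n,N}\},
\]
with $V_0=\infty$. There are two questions to answer:
\begin{enumerate}[i)]
\item for a given non-regular density, how fast does the loss decrease with $N$?
\item Which efficiency do $N$ levels guarantee over a whole class of densities?
\end{enumerate}

We write $f_x=f(\cdot-x)$, $Qf_x$ for the law of the quantizer output, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $H$ bounds the total variation distance and cannot increase under quantization, and that $H^2$ is subadditive over products. The positive constants $c$ and $K$ may change from line to line.

For the first question, let $1\le\alpha<2$. A bounded density with all moments finite is called \emph{singular of order $\alpha$} if there are a finite nonempty set $\mathcal Z$ and constants $C,y_0>0$ such that, with $d(y)$ the distance from $y$ to $\mathcal Z$:
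\begin{enumerate}[(S1)]
\item $C^{-1}|h|^\alpha\le H^2(f,f_h)\le C|h|^\alpha$ for $|h|\le1$.
\item $\sqrt f$ is locally absolutely continuous outside $\mathcal Z$, and $\int_{d>t}[(\sqrt f)']^2\le Ct^{\alpha-2}$ for $0<t\le1$.
\item On each side of each $z\in\mathcal Z$, up to distance $y_0$, either $f=0$, or $f$ is positive and $C^2$ with $|(\ln f)'|\le C/d$ and $f[(\ln f)'']^2\le Cd^{\alpha-5}$.
\item Each $z\in\mathcal Z$ has a side on which $f(y)\ge C^{-1}\sup_{|y'-z|\le|y-z|}f(y')$ for $0<|y-z|\le y_0$.
\end{enumerate}
These conditions describe the usual jumps, cusps and power-law edges (see Sec.~\ref{sec:app}).

\begin{theorem}\label{th1}
If $f$ is singular of order $\alpha$, there are $c,K,N_0$, depending only on $f$, such that for $N\ge N_0$
\[
cN^{-\alpha}\le\liminf_{n\to\infty}L_{n,N}\le\limsup_{n\to\infty}L_{n,N}\le KN^{-\alpha}\ln^5N .
\]
The lower bound holds for all $N\ge2$.
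\end{theorem}

For the second question, let $\mathcal F$ be the class of all log-concave densities with unit variance. Neither symmetry nor smoothness is assumed. Put
\[
\phi(t)=\frac{\tanh t}{t},\qquad e_{n,N}=\phi\left(\frac{\ln n}{2(N-1)}\right).
\]

\begin{theorem}\label{th2}
As $n\to\infty$, uniformly in $N\ge2$,
\[
\inf_{f\in\mathcal F}E_{n,N}=(1+o(1))\,e_{n,N}.
\]
The infimum is asymptotically attained by one fixed density, the cosine density.
\end{theorem}

In both theorems interval quantizers suffice. The results have the following consequences:
\begin{itemize}
\item for singular noise, each additional bit divides the loss by $2^\alpha$ on average, and not by $4$.
\item With $N$ fixed, the worst log-concave efficiency is asymptotic to $2(N-1)/\ln n$.
\item With $N_B=\log_2N$ bits, it tends to one if and only if $N_B-\log_2\ln n\to\infty$.
\end{itemize}

\subsection*{Value of a side observation}
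Both bounds in Theorem~\ref{th1} come from one inequality. We write $\mmse(x|X)=\E(x-\E[x|X])^2$.

\begin{lemma}\label{gain}
Let $(x,X,T)$ be random, with $\E x^2<\infty$. Let $\Pi_{x,X}$ be the conditional law of $T$, and let $x'$ be a conditionally independent copy of $x$ given $X$. Then
\[
\mmse(x|X)-\mmse(x|X,T)\le\E\left[(x-x')^2H^2(\Pi_{x,X},\Pi_{x',X})\right].
\]
\end{lemma}
\begin{IEEEproof}
Let $\psi=\E[x|X,T]-\E[x|X]$. The left side equals
\[
\E\psi^2=\E[(x-\E[x|X])\psi]=\tfrac12\E\left[(x-x')\int\psi\,d(\Pi_{x,X}-\Pi_{x',X})\right].
\]
By Cauchy--Schwarz, the square of the inner integral is at most $2H^2\int\psi^2d(\Pi_{x,X}+\Pi_{x',X})$. A second application gives $\E\psi^2\le(\E[(x-x')^2H^2])^{1/2}(\E\psi^2)^{1/2}$.
\end{IEEEproof}

Let $f$ be singular of order $\alpha$, and put $r=n^{-1/\alpha}$. In Sec.~\ref{sec:sing} we construct, without using the present section, an equivariant estimator $\tilde X_n$ with
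\begin{equation}\label{four}
\E(\tilde X_n-x)^4\le Kr^4
\end{equation}
for large $n$. Together with (S1) and the two-point bound, this gives $cr^2\le V_n\le Kr^2$.

\begin{lemma}\label{side}
Let $X$ consist of $n'\in[n/2,n]$ continuous measurements. Let $T$ be independent of $X$, with a law $\Pi_x$ defined for all real $x$. Put
\[
\Psi=\sup_{|h|\le r}\ \sup_{|I|\ge\Lambda}\frac1{|I|}\int_IH^2(\Pi_x,\Pi_{x+h})\,dx,
\]
where $I$ ranges over bounded intervals. Every estimator based on $(X,T)$ has maximal risk on $[-\Lambda,\Lambda]$ at least $V_{n'}-Kr^2\Psi-o(r^2)$.
\end{lemma}
\begin{IEEEproof}
Let $\Lambda'=\Lambda-r^{1/4}$, and let $U$ be uniform on $[-\Lambda',\Lambda']$ and independent of the noise vector $W$. Set $x=U-t_{n'}(W)$, so that $t_{n'}(X)=U$, and draw $T$ from $\Pi_x$. The pair $(x,X)$ has density
\begin{equation}\label{joint}
(2\Lambda')^{-1}\mathbf 1\{|t_{n'}(X)|\le\Lambda'\}\prod_kf(X_k-x).
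\end{equation}
Hence $\E[x|X]=t_{n'}(X)$ and $\mmse(x|X)=V_{n'}$.

Let $h=x'-x$. As $(x,X)$ and $(x',X)$ have the same law, (\ref{four}) gives $\E h^4\le Kr^4$. Jensen's inequality then gives $\E t_{n'}(W)^4\le Kr^4$. The law of $h$ given $(U,W)$ depends only on $W$. Therefore, given $(W,h)$, the variable $x$ is uniform on an interval of length $2\Lambda'\ge\Lambda$. We cut $h$ into steps of length at most $r$ and apply the triangle inequality in Lemma~\ref{gain}:
\[
V_{n'}-\mmse(x|X,T)\le\Psi\,\E[h^2(1+|h|/r)^2]\le Kr^2\Psi .
\]
Finally, take an estimator with maximal risk $R$ and clip it to $[-\Lambda,\Lambda]$. By (\ref{joint}), its mean squared error is at most
\[
\frac{\Lambda}{\Lambda'}R+\E\left[(2\Lambda+|t_{n'}(W)|)^2;\ |t_{n'}(W)|>r^{1/4}\right]=\frac{\Lambda}{\Lambda'}R+O(r^3).
\]
This quantity is at least $\mmse(x|X,T)$, and the claim follows.
\end{IEEEproof}

\subsection*{Information in the first outputs}
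We now show that $N$ levels cannot resolve a singularity at scale $r$ while its position is uncertain on a scale much larger than $Nr$. A similar principle underlies the hide-and-seek bounds of \cite{Shamir}.

\begin{lemma}\label{hide}
For every $\delta>0$ there is $M\ge2$, depending only on $f$ and $\delta$, with the following property. For fixed $N$ and large $n$, every $N$-valued quantizer $Q$, every $|h|\le r$ and every interval $I$ of length $MNr$ satisfy
\[
\frac1{|I|}\int_IH^2(Qf_x,Qf_{x+h})\,dx\le\frac\delta n .
\]
\end{lemma}
\begin{IEEEproof}
Put $D=f-f_h$, $G=f+f_h$ and $\omega=D^2/G\le2(\sqrt f-\sqrt{f_h})^2$, with $0/0=0$. By (S1), $\int\omega\le2C/n$. Split the line into the sets $U_z=[z-Ar,z+Ar]$, $z\in\mathcal Z$, and their complement $U_*$. If $q_i$ are the cells of $Q$, Cauchy--Schwarz gives
\[
H^2(Qf_x,Qf_{x+h})\le\sum_i\frac{(\int_{q_i-x}D)^2}{\int_{q_i-x}G}\le(|\mathcal Z|+1)\sum_U\int_U\omega(t)\,\gamma_U(x,t)\,dt,
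\]
where
\[
\gamma_U(x,t)=\frac{\int_{(q_i-x)\cap U}G}{\int_{q_i-x}G}\le1,\qquad i=Q(x+t).
\]
By (S2), $\int_{U_*}\omega\le2C(A-1)^{\alpha-2}/n$.

Fix $z$ and $t\in U_z$, and suppose that (S4) holds to the right of $z$; the other case is symmetric. Let $f^*$ be the supremum of $f$ within distance $(A+1)r$ of $z$. Then $G\le2f^*$ on $U_z$, and $G\ge f^*/C$ on $U'=[z+(A+1)r,z+y_0]$.

Call $x\in I$ exceptional if the set
\[
\{y\in I:\ y>x,\ Q(y+t)=Q(x+t)\}
\]
has measure less than $A'r$. For each output value, the exceptional points have measure at most $A'r$. In all, they occupy a fraction at most $A'/M$ of $I$. For any other $x$, the set $(q_i-x)\cap U'$ has measure at least $(A'-2A-1)r$, provided that $(A+MN)r\le y_0$. Consequently
\[
\frac1{|I|}\int_I\gamma_{U_z}(x,t)\,dx\le\frac{A'}M+\frac{4CA}{A'-2A-1}.
\]
It remains to choose $A$, then $A'$, and then $M$ large enough.
\end{IEEEproof}

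\subsection*{Lower bound on the loss}
Fix $\delta\in(0,1/2)$, take $M$ from Lemma~\ref{hide}, and put $\varepsilon=\delta^2(MN)^{-\alpha}$ and $k=\lfloor\varepsilon n\rfloor$. For an arbitrary scheme, let $T$ consist of the seed and $i_1,\dots,i_k$, and let $\Pi_x$ be its law. The final estimate is a function of $T$ and of the last $n-k$ continuous measurements, so Lemma~\ref{side} applies.

The decrease of the Hellinger affinity at step $j$ is the integral of $\frac12H^2(Q_jf_x,Q_jf_{x+h})$ against the geometric mean of the two laws of the past. Bounding this by the arithmetic mean, we get
\[
H^2(\Pi_x,\Pi_{x+h})\le\sum_{j\le k}\int H^2(Q_jf_x,Q_jf_{x+h})\,d\frac{\Pi_x+\Pi_{x+h}}2 .
\]
Let $|h|\le r$, and let $x$ range over an interval of length $MNr$ with center $x_0$. Each integrand is at most $C/n$. Moreover, $\Pi_x$ and $\Pi_{x+h}$ are within total variation $(Ck(MNr)^\alpha)^{1/2}\le K\delta$ of $\Pi_{x_0}$. We replace them by $\Pi_{x_0}$, average over $x$, and apply Lemma~\ref{hide} to each realization of $Q_j$. The average is at most $K\delta\varepsilon$. Covering longer intervals by such intervals gives $\Psi\le K\delta\varepsilon$, with $K$ independent of $\delta$ and $N$.

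Lemma~\ref{side}, inequality (\ref{mono}) and $V_n\ge cr^2$ now yield
\[
R_{n,N}\ge V_{n-k}-K\delta\varepsilon r^2-o(r^2)\ge V_n\left(1+\varepsilon-K\delta\varepsilon-o(1)\right).
\]
Choosing $K\delta\le1/2$ proves the lower bound in Theorem~\ref{th1}.

\paragraph*{Remark} The argument gives the estimator all later measurements without quantization. The loss $N^{-\alpha}$ is thus already incurred in the initial phase, in which about $nN^{-\alpha}$ measurements serve only to locate the singularity.

\subsection*{Truncated FI for log-concave densities}
Let $f\in\mathcal F$. The score $S=-f'/f$ is nondecreasing. Equivalently, $g=f\circ F^{-1}$ is concave, and it remains so when we set $g(0)=g(1)=0$. We also recall that $12^{-1/2}\le\sup f\le1$. The left inequality holds for every density of unit variance, and the right one is in \cite{LV}.

An interval quantizer with thresholds $\tau_1<\dots<\tau_{N-1}$ and cell probabilities $P_i$ has output coefficients and FI
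\begin{equation}\label{iq}
\eta_i=\frac{f(\tau_{i-1})-f(\tau_i)}{P_i},\qquad I_q=\sum_i\eta_i^2P_i=\sum_{i<N}(\eta_{i+1}-\eta_i)f(\tau_i),
\end{equation}
where $f(\tau_0)=f(\tau_N)=0$. The $\eta_i$ are nondecreasing, because the $-\eta_i$ are slopes of consecutive chords of $g$.

For $0<p<1/2$, let $B_p=[F^{-1}(p),F^{-1}(1-p)]$. Let $J_N(p)$ be the supremum of $I_q$ over interval quantizers with at most $N$ cells and all thresholds in $B_p$. A threshold at the median shows that $J_N(p)\ge4g(1/2)^2\ge1/12$. Let $S_p$ equal $S$ on $B_p$, $-g(p)/p$ to its left and $g(1-p)/p$ to its right. This function is nondecreasing. We put $J_\infty(p)=\E S_p^2$.

For $p'<p$, the function $S_p$ is obtained by averaging $S_{p'}$ over each of the two tails. Concavity gives $|S_{p'}|\le2g(p)/p'$ on $\{F<p\}$, and similarly on the right. Hence
\begin{equation}\label{scale}
J_\infty(p)\le J_\infty(p')\le4(p/p')^2J_\infty(p).
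\end{equation}

The next result says that the Cram\'er--Rao bound becomes valid uniformly over $\mathcal F$ once the thresholds are kept away from the quantiles that $n$ measurements do not reach.

\begin{proposition}\label{prop}
For each $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ such that, for $n\ge n_0(\delta,\Lambda)$, all $f\in\mathcal F$ and all $N\ge2$,
\[
\frac{1-\delta}{nJ_N(c_\delta/n)}\le R_{n,N}\le\frac{1+\delta}{nJ_N(C_\delta/n)},\qquad V_n\ge\frac{1-\delta}{nJ_\infty(c_\delta/n)} .
\]
The error of the estimator that gives the upper bound has fourth moment at most $K[nJ_N(C_\delta/n)]^{-2}$.
\end{proposition}

The upper bounds are proved in Sec.~\ref{sec:lc}. For the lower bounds we use exponential tails, as in \cite{Huber}. Let $\tilde f$ be the continuous function that equals $f$ on $B_p$ and has score $S_p$ everywhere. Each of its tails has mass $p$. It is therefore a density within total variation $2p$ of $f$, with FI $J_\infty(p)$.

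Under $\tilde f$, any $N$-valued quantizer $Q$ has FI
\begin{equation}\label{code}
\E\left(\E[S_p|Q]\right)^2\le\max_{|\mathcal C|\le N}\E\max_{\zeta\in\mathcal C}(2\zeta S_p-\zeta^2)=J_N(p).
\end{equation}
For the inequality, take the conditional means as $\mathcal C$. For the equality, note that the best $\zeta$ is the point of $\mathcal C$ nearest to $S_p$. This rule is an interval quantizer with thresholds in $B_p$. Its FI is the same under $f$ and $\tilde f$, and is at least the expectation in the middle of (\ref{code}). The maximum over $\mathcal C$ exists since $S_p$ is bounded, so $J_N(p)$ is attained.

Let $p=c_\delta/n$ and $\sigma^2=1/(nJ_N(p))\le12/n$. Give $x$ the squared cosine prior on $[-A\sigma,A\sigma]$, whose FI is $\pi^2/(A\sigma)^2$. This interval lies in $[-\Lambda,\Lambda]$ for large $n$, and we clip the estimator to it. Under $\tilde f$, the chain rule and (\ref{code}) bound the FI of all outputs by $\sigma^{-2}$. By the van Trees inequality \cite{GL}, the Bayes risk is at least $\sigma^2/(1+\pi^2/A^2)$. Replacing $\tilde f$ by $f$ changes it by at most $(2A\sigma)^2\,2np=8A^2c_\delta\sigma^2$. Taking $A$ large and then $c_\delta$ small proves the lower bound on $R_{n,N}$. The same argument with continuous measurements proves the bound on $V_n$.

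\subsection*{Logarithmic output coefficients}
Geometrically spaced likelihood ratio thresholds are used in \cite{BNOP,PJL}. Here a random shift of a geometric grid gives the exact constant.

\begin{lemma}\label{grid}
Let $\E Z^2\le1$ and $|Z|\le p^{-1/2}$, and let $0<a<1$. There is a set $\mathcal C$ of at most $N$ reals, containing $0$, such that
\[
\E\max_{\zeta\in\mathcal C}(2\zeta Z-\zeta^2)\ge\phi\left(\frac{\ln(4/(a^2p))}{2(N-1)}\right)\left(\E Z^2-3a\right).
\]
\end{lemma}
\begin{IEEEproof}
Put $A=\ln(2/(a\sqrt p))$ and $\ell=2A/(N-1)$, and let $U$ be uniform on $[0,\ell)$. For each $t=U+j\ell$, $0\le j\le N-2$, put $ae^t$ in $\mathcal C$ if $t<A$, and $-ae^{t-A}$ otherwise. Add the point $0$. For each sign we obtain a geometric grid of ratio $e^\ell$, uniformly shifted in logarithmic scale and restricted to $a\le|\zeta|<2p^{-1/2}$.

Let $v_0=\ln(2/(1+e^{-\ell}))$. Given $Z\ne0$, the unrestricted grid of the same sign has exactly one point $Ze^v$ with $v\in(v_0-\ell,v_0]$, and $v$ is uniform. The average of $2\zeta Z-\zeta^2$ at this point is
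\[
\frac{Z^2}\ell\int_{v_0-\ell}^{v_0}(2e^v-e^{2v})\,dv=Z^2\phi(\ell/2).
\]
Since $e^{v_0}<2$, the point can be missing from $\mathcal C$ only if $|Z|e^v<a$. In that case we use $\zeta=0$. This costs at most $2a|Z|\min\{1,1/\ell\}\le3a|Z|\phi(\ell/2)$ on average. We take the expectation over $Z$ and choose a favorable $U$.
\end{IEEEproof}

The function $\phi$ decreases, and $\phi(\lambda t)\ge\phi(t)/\lambda$ for $\lambda\ge1$. We apply the lemma to $S_p/\sqrt{J_\infty(p)}$ with $a=1/\ln n$. By (\ref{code}), uniformly in $f$, $N$ and $p\ge1/n$,
\begin{equation}\label{ratio}
J_N(p)\ge(1-o(1))\,e_{n,N}\,J_\infty(p).
\end{equation}

\section{Application of the results}\label{sec:app}
\subsection{Generalized Gaussian and one-sided distributions}
For the GGD $f\propto\exp(-|y|^\beta)$ with $\beta<1/2$, conditions (S2)--(S4) follow by differentiation, with $\mathcal Z=\{0\}$ and $\alpha=1+2\beta$. They also hold for Gamma and Weibull densities of shape $\alpha\in(1,2)$, and with $\alpha=1$ for the uniform and exponential densities. In these cases (S1) is classical \cite[Ch.~V--VI]{IH}. Theorem~\ref{th1} gives the last three rows of Tab.~\ref{tab}.

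For the GGD with $\beta=1/2$, we have $\Prob(|S|>t)\le Kt^{-2}$. Every cell $q$ then satisfies $(\E[|S|;q])^2\le K\Prob(q)$, so $I_q\le KN$, and the van Trees inequality gives $R_{n,N}\ge c/(nN)$. As the FI of $f$ is infinite, $nV_n\to0$ \cite{PS}. The loss therefore diverges for every fixed $N$.

\begin{table}[ht]
\centering
\begin{tabular}{l||c}
Noise & Loss as $n\to\infty$\\\hline\hline
GGD, $\beta>1$ (approximation of \cite{FB}) & order $N^{-2}$\\\hline
GGD, $\beta=1/2$; cosine & infinite\\\hline
GGD, $0<\beta<1/2$ & $N^{-(1+2\beta)+o(1)}$\\\hline
Gamma or Weibull, shape $1<\alpha<2$ & $N^{-\alpha+o(1)}$\\\hline
Uniform; exponential & $N^{-1+o(1)}$
\end{tabular}
\caption{Relative excess mean squared error for location estimation with optimal adaptive quantization on $N$ levels.}\label{tab}
\end{table}

\subsection{The least favorable log-concave distribution}
Let $f(y)=\frac12\cos y$ on $[-\pi/2,\pi/2]$. Rescaling to unit variance only changes $\Lambda$ and multiplies all risks by the same factor. Here $g(t)=\sqrt{t(1-t)}$.

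Consider a cell on which $F$ goes from $\sin^2\vartheta$ to $\sin^2\vartheta'$. Let $\Delta$ be its length in the coordinate $\ln(F/(1-F))$, and let $P$ be its probability. Its contribution to (\ref{iq}) is
\[
\frac{\sin(\vartheta'-\vartheta)}{\sin(\vartheta'+\vartheta)}-P=\tanh\frac\Delta4-P .
\]
The two outer cells have $\Delta=\infty$. By concavity of $\tanh$, the inner cells are best given equal lengths. With $z=\ln((1-p)/p)$ and $\psi(k)=k\tanh(z/(2k))$, $\psi(0)=0$, we obtain exactly
\begin{equation}\label{cos}
J_N(p)=1+\psi(N-2),\qquad\lim_{N\to\infty}J_N(p)=1+z/2 .
\end{equation}
Since $0\le\psi'\le1$, we have $\psi(N-1)\le J_N(p)\le\min\{N-1,1+\psi(N-1)\}$. Treating $N\le\sqrt z$ and $N>\sqrt z$ separately shows that $J_N(p)\sim\psi(N-1)$ as $p\to0$, uniformly in $N$. Proposition~\ref{prop} then gives
\[
R_{n,N}\ge\frac{2-o(1)}{e_{n,N}\,n\ln n}.
\]

To bound $V_m$, subtract the first continuous measurement from the other $m-1$. Conditionally on it, this leaves a problem with $\Lambda=\pi/2$, and the resulting estimator is equivariant. The upper bound of Proposition~\ref{prop} with $N\to\infty$ and (\ref{cos}) give $V_m\le(2+o(1))/(m\ln m)$.

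For $m=\lceil(1+\varepsilon)e_{n,N}n\rceil$ we have $\ln m\sim\ln n$, so $V_m<R_{n,N}$ for large $n$. Thus $E_{n,N}\le(1+o(1))e_{n,N}$ for this density, which is one half of Theorem~\ref{th2}.

\paragraph*{Remarks}
\begin{enumerate}[i)]
\item For $n=10^6$, $e_{n,N}$ is about $0.93$ with 4 bits and $0.98$ with 5 bits. This agrees with the design rule of \cite{FB}, although these are values of a limit law and not finite-sample guarantees.
\item For the cosine density and $N\ll\ln n$, the information per bit is about $(N-1)/\log_2N$, which increases with $N$. A budget of bits is then better spent on fewer sensors of higher resolution.
\end{enumerate}

\section{The adaptive approach}
\subsection{Adaptive estimation with singular noise}\label{sec:sing}
Let $f$ be singular of order $\alpha$, let $r=n^{-1/\alpha}$, and let $N$ be large and fixed. Unless stated otherwise, constants depend only on $f$.

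\subsubsection*{The quantizer}
Suppose that $|x-v|\le\rho$, with $v$ known. Around each point $v+z$, $z\in\mathcal Z$, cut the zone within distance $4\rho$ into $N'$ equal intervals. On each side, cut the zone between distances $4\rho$ and $4\rho N^{2/(2-\alpha)}$ into $N'$ intervals in geometric progression. The rest of the line forms $|\mathcal Z|+1$ outer intervals. We can take $N'\ge cN$. We assume $\rho\le\bar\rho$, where $\bar\rho=\bar\rho(N)$ is so small that the zones, even when doubled, are disjoint and lie within distance $\min\{1,y_0\}$ of their centers.

Give each cell $q$ a reference density $\pi_q$ that does not depend on $x$. It is uniform in the central zones. Elsewhere it is $f_v$ conditioned on $q$, or arbitrary if $f_v$ vanishes on $q$. We claim that
\begin{equation}\label{approx}
\sum_q\Prob_x(q)\,H^2(f_x(\cdot|q),\pi_q)\le K(\rho/N)^\alpha .
\end{equation}
If two unit vectors have inner product $t\in[0,1]$, their squared distance is $2(1-t)\le2(1-t^2)$. Hence each term is at most $2\min_\lambda\int_q(\sqrt{f_x}-\lambda\sqrt{\pi_q})^2$. We bound these minima zone by zone.
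\begin{itemize}
\item In a central zone with step $\Delta=8\rho/N'$, their sum is at most $\frac1{2\Delta}\int_{-\Delta}^{\Delta}H^2(f,f_t)\,dt\le C\Delta^\alpha$.
\item Consider a geometric cell at distance $d$ from $v+z$. Its length is at most $Kd\ln N/N$. By (S3), either both densities vanish on it, or the values of all the intermediate shifts of $f$ on it are comparable. In the second case the derivative of $\sqrt{f_x/f_v}$ is at most $K\rho\,d^{(\alpha-5)/2}f_v^{-1/2}$ in absolute value. Replacing this ratio by a constant on each cell costs in all at most
\[
K\rho^2(\ln N/N)^2\int_{4\rho}^\infty t^{\alpha-3}dt\le K(\rho/N)^\alpha.
\]
\item In the outer cells we approximate $\sqrt{f_x}$ by $\sqrt{f_v}$. By (S2), this costs at most $K\rho^2(\rho N^{2/(2-\alpha)})^{\alpha-2}=K\rho^\alpha N^{-2}$.
\end{itemize}
This proves (\ref{approx}).

\subsubsection*{Halving the uncertainty}
The left side of (\ref{approx}) is the squared Hellinger distance between $f_x$ and the law obtained by redrawing the measurement from $\pi_q$ in its cell. By (S1) and the triangle inequality, if $N\ge N_0$, two points of $[v-\rho,v+\rho]$ at distance at least $\rho/4$ have output laws with $H^2\ge c\rho^\alpha$.

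We use the tests of Le Cam and Birg\'e \cite[Ch.~16]{LeCam}. If $H(P_0,P_1)=D$, there is a test on $k$ independent observations whose error probability is at most $e^{-kD^2/8}$ under every law within distance $D/4$ of $P_0$ or of $P_1$.

Place a grid of mesh $c'\rho$ on $[v-\rho,v+\rho]$, with $c'$ small. Test all pairs at distance at least $\rho/4$, and let $v'$ be a point that wins all its tests, or $v$ if there is none. The grid point nearest to $x$ wins all its tests except with probability $Ke^{-ck\rho^\alpha}$. When it does, every other winner is within $\rho/4$ of it. Thus
\begin{equation}\label{halve}
|v'-v|\le\rho,\qquad\Prob_x(|v'-x|>\rho/2)\le Ke^{-ck\rho^\alpha}.
\end{equation}

\subsubsection*{The algorithm}
Let $|x|\le\Lambda_1$, with $\Lambda_1$ fixed. For a large constant $K_0$, put
\[
\rho_j=2^j\left(\frac{4K_0\ln N}n\right)^{1/\alpha},\qquad k_j=\left\lceil nj2^{-\alpha j}/4\right\rceil ,
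\]
and let $j^*$ be the largest index with $\rho_{j^*}\le\bar\rho$.

An initial stage uses $\lceil\sqrt n\rceil$ one-bit measurements. Choose $y_1$ at which $f$ is continuous and positive. For each $v$ in a fixed fine grid of $[-\Lambda_1,\Lambda_1]$, compare the frequency of $\{Y<v+y_1\}$ with $F(y_1)$. By Hoeffding's inequality, this gives $v_{j^*}\in[-\Lambda_1,\Lambda_1]$ within $\bar\rho/2\le\rho_{j^*}$ of $x$, except with a probability smaller than every power of $1/n$.

For $j=j^*,\dots,1$, stage $j$ applies (\ref{halve}) with center $v_j$, radius $\rho_j$ and $k_j$ measurements, and returns $v_{j-1}$. This requires at most $n/2+o(n)$ measurements. We increase $k_1$ so that all $n$ are used.

For $K_0$ large, the first failure occurs at stage $j$ with probability at most $N^{-8j}$, and in that case $|v_0-x|\le3\rho_j$. Hence, for large $n$,
\begin{equation}\label{loc}
\Prob_x(\text{some failure})\le3N^{-8},\qquad\E_x(v_0-x)^4\le K\rho_0^4 .
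\end{equation}

This also proves (\ref{four}). Center half of the measurements at the bias-corrected mean of the other half, and run the algorithm on them with $N=N_0$ and $\Lambda_1=1$. The result is equivariant. As $f$ has all moments, the event that the mean errs by more than $1$ contributes less than every power of $1/n$ to the fourth moment.

\subsubsection*{Upper bound on the loss}
Let $x$ be uniform on $[-\Lambda_1,\Lambda_1]$, and estimate it by its posterior mean given the record $\mathbf i$ of all outputs and of the seed. Let $T$ be the continuous measurements of the stages $j\le j_0=\lceil3\log_2N\rceil$. For large $n$, their number $n'$ satisfies $n-n'\le KnN^{-2}$. Apply Lemma~\ref{side} to $t_n$, with $n-n'$ continuous measurements as the side observation, so that $\Psi\le KN^{-2}$. We obtain
\begin{equation}\label{late}
\mmse(x|\mathbf i,T)\le V_{n'}\le V_n+Kr^2N^{-2}+o(r^2).
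\end{equation}

Given $(x,\mathbf i)$, the coordinates of $T$ are independent, and each has law $f_x$ conditioned on its cell. Let $\Gamma(x,\mathbf i)\le2$ be the squared Hellinger distance between this product and the product of the reference densities. Subadditivity, (\ref{approx}) and (\ref{loc}) give
\[
\E\Gamma\le6N^{-8}+K\sum_{j\le j_0}k_j(\rho_j/N)^\alpha\le KN^{-\alpha}\ln^3N .
\]
The reference product depends only on $\mathbf i$. If $x'$ is a posterior copy of $x$, Lemma~\ref{gain} and the triangle inequality therefore give
\begin{align*}
\mmse(x|\mathbf i)-\mmse(x|\mathbf i,T)&\le4\E[(x-x')^2\Gamma(x,\mathbf i)]\\
&\le16\rho_0^2\,\E\Gamma+8\E[(x-x')^2;|x-x'|>2\rho_0]\\
&\le Kr^2N^{-\alpha}\ln^5N .
\end{align*}
For the last line we used that $x'-v_0$ has the law of $x-v_0$. By (\ref{loc}) and Cauchy--Schwarz, the second term is then at most $K\rho_0^2N^{-4}$, and $\rho_0^2\le Kr^2\ln^2N$.

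To pass from the Bayes risk to the maximal risk, add to all measurements one known dither, uniform on $[-(\Lambda_1-\Lambda),\Lambda_1-\Lambda]$. The risk at every $|x|\le\Lambda$ is then at most $\mmse(x|\mathbf i)\,\Lambda_1/(\Lambda_1-\Lambda)$. We use (\ref{late}), let $n\to\infty$ and then let $\Lambda_1\to\infty$. This completes the proof of Theorem~\ref{th1}.

\subsection{Adaptive estimation with log-concave noise}\label{sec:lc}
We now prove the upper bounds in Proposition~\ref{prop}. The constants $c$ and $K$ are absolute here. Log-concavity provides the required regularity near the thresholds.

\begin{lemma}\label{stab}
Let $a_-\le a_+$ be interior points of the support, and let
\[
s=\max\{f(a_-)/F(a_-),\ f(a_+)/(1-F(a_+))\}.
\]
The functions $|S|$, $f/F$ and $f/(1-F)$ are at most $s$ on $[a_-,a_+]$. Within distance $1/(4s)$ of this interval, $f$ is positive and they are at most $2s$.
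\end{lemma}
\begin{IEEEproof}
In the interior of the support, let $\chi=\min\{F,1-F\}/f$. Concavity of $g$ gives $|S|\le1/\chi$, so $|\chi'|\le1+\chi|S|\le2$. It also shows that $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing. Thus $\chi\ge1/s$ on $[a_-,a_+]$, and $\chi\ge1/(2s)$ within distance $1/(4s)$. The resulting bounds on the derivatives of $\ln F$ and $\ln(1-F)$ prevent the support from ending there.
\end{IEEEproof}

Let $\delta\le1/8$ and $p=C_\delta/n$, and take a quantizer with $I_q=J=J_N(p)$. If it has fewer than $N$ cells, decrease $N$. Let $\eta(y)$ be the output coefficient of the cell containing $y$, and put
\[
s=\max\{-\eta_1,\eta_N\},\qquad w=\delta/s,\qquad b=nJ/s^2,\qquad\sigma=(nJ)^{-1/2}.
\]
Since $ps^2\le J\le s^2$, we have $C_\delta\le b\le n$. Also $s\le1/p\le n$.

The function $M(u)=\E\eta(W+u)$ vanishes at $0$, and its derivative is $\sum_i(\eta_{i+1}-\eta_i)f(\tau_i-u)$. By Lemma~\ref{stab}, a shift by $|u|\le w$ changes each $f(\tau_i)$ and each $P_i$ by a factor between $e^{-2\delta}$ and $e^{2\delta}$. So
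\begin{equation}\label{slope}
M'(u)\ge e^{-2\delta}J,\qquad\E\eta(W+u)^2\le e^{2\delta}J\qquad(|u|\le w).
\end{equation}

\subsubsection*{Search phase}
Let $a_j=(4/3)^j$. Start with the interval $[-a_jw,a_jw]$ for the least $j\ge0$ with $a_jw\ge\Lambda$. At step $j\ge1$, the current interval has a center $v$ and half-length $a_jw$. We test $x\le v-a_jw/2$ against $x\ge v+a_jw/2$, remove the outer quarter on the rejected side, and pass to step $j-1$. Two tests on $k$ measurements are available.
\begin{itemize}
\item The first uses the sign of $\sum\eta(Y-v)$. By monotonicity of $\eta$, its error probability is at most that for $|x-v|=w/2$. By (\ref{slope}) and Bernstein's inequality, this is at most $\exp(-ckJw^2)=\exp(-c\delta^2kb/n)$.
\item For the second, suppose that $s=-\eta_1$; the other case is symmetric. Since $\sum\eta_iP_i=0$, we have $P_1\le1/2$. Use the single threshold $v+a_jw/2+\tau_1$. The probability of falling below it is at most $P_1$ under one hypothesis and at least $F(\tau_1+a_jw)$ under the other. As $g\ge g(P_1)/4=sP_1/4$ on $[P_1,3/4]$, the gap is at least $\gamma=\frac14\min\{1,\delta a_jP_1\}$. By Bernstein's inequality, the error probability is at most
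\[
\exp\left(-ck\gamma^2/(P_1+\gamma)\right)\le\exp\left(-c\delta^2k\min\{1,a_j/n\}\right).
\]
\end{itemize}
The better test has exponent at least $c\delta^2k\min\{1,\sqrt{ba_j}/n\}$. We choose $k$ so that its error probability is at most $(ba_j)^{-6}$. For large $n$ there are at most $K\ln n$ steps, and they use at most
\[
K\delta^{-2}\left(n\ln b/\sqrt b+\ln^2n\right)
\]
measurements. This is at most $\delta n$ if $C_\delta$ and $n$ are large.

The final estimate will lie in the last interval. If $x$ is lost at step $j$, the error is thus at most $2a_jw=2\delta a_j\sqrt b\,\sigma$. Summing over $j$, these events contribute at most $K\delta^2\sigma^2$ to the second moment and $K\sigma^4$ to the fourth.

\subsubsection*{Estimation phase}
Otherwise the last center $v$ satisfies $|x-v|\le w$. Let $\bar\eta$ be the average of $\eta(Y-v)$ over the remaining measurements. Clip $\bar\eta$ to $M([-w,w])$, apply $M^{-1}$ and add $v$. By (\ref{slope}), the error is at most $e^{2\delta}|\bar\eta-M(x-v)|/J$. Its second moment is at most $e^{6\delta}\sigma^2/(1-\delta)$. Its fourth moment is at most $K(J^2/n^2+s^2J/n^3)/J^4\le K\sigma^4$. After renaming $\delta$, Proposition~\ref{prop} is proved.

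\subsection{Attaining the worst-case efficiency}
It remains to prove the other half of Theorem~\ref{th2}. Take arbitrary sequences $f=f_n\in\mathcal F$ and $N=N_n$, fix a small $\varepsilon>0$, and put $m=\lfloor(1-4\varepsilon)e_{n,N}n\rfloor$. We will show that
\begin{equation}\label{goal}
\limsup R_{n,N}/V_m\le1 .
\end{equation}
By (\ref{mono}), this implies $E_{n,N}\ge(1-5\varepsilon)e_{n,N}$ for large $n$, which suffices. We may pass to subsequences, so we assume that either $N/\ln n\to0$ or $N\ge c\ln n$.

\subsubsection*{Low resolution}
If $N/\ln n\to0$, then $m/n\to0$ and $m\to\infty$. For large $n$ we have $p=c_\delta/m\ge C_\delta/n$. Proposition~\ref{prop} and (\ref{ratio}) give
\[
R_{n,N}\le\frac{1+\delta}{nJ_N(p)}\le\frac{1+\delta+o(1)}{mJ_\infty(p)}\le\frac{1+\delta+o(1)}{1-\delta}V_m ,
\]
and (\ref{goal}) follows.

\subsubsection*{High resolution}
If $N\ge c\ln n$, the few extreme measurements may affect the risk at first order, and the FI is not enough. We will instead generate a synthetic continuous sample from the quantizer outputs.

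Put $\sigma=(nJ_\infty(1/n))^{-1/2}$. By Proposition~\ref{prop}, (\ref{scale}) and (\ref{ratio}), we have $V_m\ge c\sigma^2$, and the first $\lfloor\varepsilon n\rfloor$ outputs give an estimate $v$ with $\E(v-x)^4=O(\sigma^4)$. Subtract $v$ from the remaining measurements, and put $u=x-v$.

\begin{lemma}\label{sim}
Fix $A>0$. There are an interval quantizer with at most $N$ cells and a randomized map, neither depending on $u$, that turn the remaining measurements into a vector whose law is within total variation $o(1)$ of $f_u^{\otimes m}$, uniformly in $|u|\le A\sigma$.
\end{lemma}

Given the lemma, apply $t_m$ to this vector, clip the result to $[-A\sigma,A\sigma]$ and add $v$. The risk is at most
\[
V_m+o(\sigma^2)+4\E[u^2;|u|>A\sigma]\le V_m\left(1+o(1)+O(A^{-2})\right).
\]
Letting $A\to\infty$ gives (\ref{goal}).

\begin{IEEEproof}[Proof of Lemma~\ref{sim}]
Let $\nu=(1-2\varepsilon)n$ and $\mu=(1-3\varepsilon)e_{n,N}n$. Up to events of vanishing probability, we can use a Poisson number of measurements with mean $\nu$, and it suffices to produce a Poisson process of intensity $\mu f_u$ and keep $m$ of its points at random. Disjoint regions are then independent and can be treated separately. Let
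\[
\kappa=(\ln n)^{1/4},\qquad p=\kappa/n,\qquad B=B_p=[a_-,a_+],\qquad J=J_\infty(p),
\]
and take $s$ as in Lemma~\ref{stab}. We have $ps^2\le J\le1/(n\sigma^2)$. Hence $s\sigma\le\kappa^{-1/2}\to0$, and that lemma covers all shifts $|u|\le A\sigma$.

\emph{Tails.} We treat the left tail; the right one is symmetric. Put $g_0=g(1/n)$ and $\lambda=1/(ng_0)\ge\sigma$, and let $a'=F^{-1}(1/(\kappa n))-A\sigma$. The expected number of points below $a'$ is at most $1/\kappa$, and we discard them. Concavity gives $g(t)\ge ntg_0$ for $t\le1/n$ and $g\ge g_0/2$ on $[1/n,1/2]$. Integrating $1/g$, we get $a_--a'\le\lambda(\ln\kappa+2\kappa+A)$. We cut $[a',a_-)$ into $O(\kappa^3)$ cells of length at most $\lambda/\kappa^2$.

Since $F(a_-+A\sigma)\le2p$, concavity also shows that $f_u\le2\kappa g_0$ to the left of $a_-$. Being unimodal, $f_u$ has variation at most $4\kappa g_0$ there. On $[a',a_-)$ it is therefore within $4\kappa g_0\lambda/\kappa^2=4/(\kappa n)$ of its cell averages in $L^1$. We keep each observed point with probability $\mu/\nu$ and redraw it uniformly in its cell. The total variation between Poisson processes is at most the $L^1$ distance between their intensities, so the error on this tail is at most $5/\kappa$.

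\emph{Central quantizer.} We reserve $\lceil(\ln n)^{4/5}\rceil=o(N)$ cells for the tails. With the other cells, apply Lemma~\ref{grid} to $S\mathbf 1_B/\sqrt J$, with $a=1/\ln n$. The nearest point rule cuts $B$ into intervals. If $\bar S$ is the conditional mean of $S$ on these intervals, then
\[
\int_B\bar S^2f\ge e_{n,N}\int_BS^2f-o(J).
\]
As $n\sigma^2J\le1$, along a subsequence we have
\begin{equation}\label{info}
\nu\sigma^2\int_B\bar S^2f\to I_1,\qquad\mu\sigma^2\int_BS^2f\to I_2,\qquad I_2\le I_1\le1 .
\end{equation}

\emph{Central likelihood.} On $B$, write
\[
\frac{f_u(y)}{f(y)}=\exp\int_0^uS(y-t)\,dt=1+uS(y)+\xi_u(y).
\]
The exponent tends to zero uniformly. With $D(y)=S(y+|u|)-S(y-|u|)\in[0,4s]$, we have $|\xi_u|\le K(|u|D+u^2S^2)$. Let $B'=[a_--|u|,a_++|u|]$. Fubini's theorem, integration by parts and Lemma~\ref{stab} give
\[
\int_BDf\le K|u|\int_{B'}f\,dS\le K|u|\left(ps^2+\int_{B'}S^2f\right)\le K|u|J .
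\]
It follows that, uniformly in $|u|\le A\sigma$,
\begin{equation}\label{rem}
n\int_B\xi_u^2f\le Knu^2J\left(s|u|+s^2u^2\right)\to0 .
\end{equation}

Put $u=h\sigma$. The log-likelihood ratio of the target process on $B$, with respect to $h=0$, is
\[
\sum_{\text{points }y}\ln\left(1+uS(y)+\xi_u(y)\right)-\mu\int_B(uS+\xi_u)f .
\]
Its terms are uniformly small. By Taylor expansion, (\ref{info}), (\ref{rem}) and the Lindeberg theorem, under $h=0$ it equals $hG_n-h^2I_2/2+o_P(1)$. Here $G_n$ does not depend on $h$ and converges in law to $\mathcal N(0,I_2)$. The observed cell counts satisfy the same expansion with $I_1$. Indeed, $S$ and $\xi_u$ are replaced by their conditional means, and (\ref{rem}) is preserved by Jensen's inequality.

We now use Le Cam's theorem \cite{LeCam}. On a finite set of values of $h$, this expansion implies that the experiment and the observation of $\mathcal N(hI,I)$ can be obtained from one another by randomized maps, with total variation error tending to zero. Since $I_2\le I_1$, the observation $\mathcal N(hI_2,I_2)$ is obtained from $\mathcal N(hI_1,I_1)$ by scaling and adding noise. Thus the cell counts generate the target process on $B$ with vanishing error, on any finite grid of values of $h$.

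Finally, in both experiments the squared Hellinger distance between the laws at $h$ and $h'$ is at most $n\int_B(\sqrt{f_{h\sigma}}-\sqrt{f_{h'\sigma}})^2$. By (\ref{rem}), this is at most $K(h-h')^2+o(1)$, uniformly. Refining the grid slowly extends the conclusion to all $|h|\le A$.
\end{IEEEproof}

This completes the proof of Theorem~\ref{th2}.

\section{Conclusions}
We have characterized the cost of scalar quantization for location estimation in two situations where the FI does not describe it. For singular noise of order $\alpha$, the loss has exponent exactly $\alpha$. This exponent is imposed by the initial phase of the adaptation, which in the regular case has no asymptotic cost.

Over all log-concave densities, the guaranteed efficiency is asymptotically $\tanh(t)/t$, with $t=\ln n/(2N-2)$, and the cosine density is least favorable. No fixed number of bits is enough for the whole class, but the number needed grows only as $\log_2\ln n$.

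Some questions remain open. The two bounds in Theorem~\ref{th1} differ by a factor $\ln^5N$, so the exact constant and an optimal interval density are not determined there. Theorem~\ref{th2} gives no rate of convergence. The algorithms also assume a known noise density and an unconstrained feedback link, and it would be useful to relax both assumptions.

\end{document}
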